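# What Agents Must Exchange for Distributed Output Regulation with an Unknown Harmonic Exosystem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output regulation of heterogeneous uncertain linear agents over time-varying digraphs. The exosystem is neutrally stable, its model and state are unknown within a known compact set, and it emits a fixed continuous function of the two. Each agent measures its own output and one weighted sum of relative messages, with unknown weights and vanishing noise. The messages must agree asymptotically. Under standard regulation and observability assumptions, and for network classes with three closure properties, we prove that the problem is solvable if and only if no disagreement among copies of the exosystem can be hidden from these sums. Two consequences follow. Over jointly connected switching digraphs with a dwell time, a common reference can be tracked from sensed outputs, with no communication. Over all uniformly rooted digraphs, an exosystem with $k$ unknown frequencies needs exactly two real channels for every $k$, whereas messages made of model data and a fixed linear function of the state need $3k$. Our controller is an existence construction: it uses a common clock, growing memory and prior bounds on the network.

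## I. INTRODUCTION

In distributed output regulation, a network of agents has to track references and reject disturbances produced by an exosystem that only some agents observe. The centralized problem is governed by the internal model principle: a robust regulator contains one copy of the exosystem's dynamics for each regulated output [2], [3]. Linear agents that synchronize must likewise contain a common model [4]. These results say what has to be inside a controller. They do not say what has to travel between controllers when the model is initially unknown.

Kawamura, Cai and Kishida [1] gave a sufficient answer. Building on distributed observers [5]–[8], they let the exosystem emit its state and its model, and let the agents run consensus on both. This yields robust regulation over time-varying digraphs, and leads them to suggest a *distributed internal model principle*. For $k$ sinusoids, their messages can be reduced to $3k$ real entries [1, Remarks 7 and 8]. A physical reference, however, shows only an output and does not announce its frequencies.

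Later work shortens the messages by restricting the network. Unknown frequencies can be learned from relative *states* over static undirected graphs [9], static digraphs [10] and acyclic switching digraphs [11]. They can be learned from relative *outputs* over static undirected graphs [12]. Over jointly connected networks, the output-based observer used in [13] needs undirected links and still transmits the model. The design in [14] treats an uncertain leader over jointly connected networks, by first estimating its state and parameters and then distributing the estimates with a state-based observer. To our knowledge, no necessary and sufficient condition on the messages is available for an unknown exosystem.

This paper gives such a condition, and makes three contributions.

1. **An exact principle (Theorem 1).** Suppose that each agent runs its own copy of the exosystem. A *hidden disagreement* occurs if some copies are wrong and yet, on some admissible network, every wrong agent receives zero input. For any continuous observable message, regulation is possible exactly when there is no hidden disagreement. The network class must be closed under time shifts and limits, and for necessity also under reattaching an agent to the exosystem.
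2. **Regulation without communication (Theorem 2).** Over jointly connected switching digraphs with a dwell time, uncertain and possibly non-minimum-phase agents can track a common observable reference and reject disturbances. They use only their own outputs and summed relative outputs, and no node is told the frequencies.
3. **The minimum number of channels (Theorem 3).** Over all uniformly rooted digraphs, one channel is never enough for $k$ unknown frequencies, and two are: an output and its square. A message made of model data and a fixed linear function of the state must instead contain the whole model and the whole state. So the count $3k$ in [1] is optimal among messages of that form.

The scope differs from that of [1]. Our exosystem has bounded motions in a known compact set, and the reference matrices are known. The lower bounds concern diffusive coupling that vanishes in steady state and tolerates vanishing noise. The positive results use a search controller with a common clock and growing memory, and we claim no convergence rate. This controller knows the network class. For the classes in items 2 and 3 and noise that is $O(1/t)$, it needs only the number of agents and a bound on the weights.

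Several ideas come from elsewhere. Dense search is due to Mårtensson [15]. Keeping a guess until it is contradicted is familiar from uncoupled learning in games [16]. The necessity proof splices executions, as in [17], and Lemma 1 uses limiting equations [18]. The basic compensator is that of [1], [19]. The new step is a test that lets an agent refute a hypothesis while its neighbors may be wrong, and whose perturbation of the network dies out.

Section II formulates the problem, Section III constructs the controller, and Section IV proves the principle. Sections V and VI derive the two consequences, and Section VII concludes.

## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean or Frobenius norm, and for the measure of a subset of $\mathbb R$. The essential supremum of $|f|$ on $I$ is $\|f\|_I$. Signals are measurable, locally bounded, and identified when equal almost everywhere. A matrix is *stable* if its spectrum $\sigma(\cdot)$ lies in the open left half-plane.

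### A. Agents and Exosystem

Agent $i\in\mathcal V=\{1,\dots,N\}$ is
$$\dot x_i=A_ix_i+B_iu_i+P_iw_0,\qquad y_i=C_ix_i+D_iu_i,\qquad z_i=y_i+Q_iw_0. \tag{1}$$
It measures $y_i$, and knows $Q_i$ and nominal values $(A_{i0},B_{i0},C_{i0},D_{i0})$. The matrix $P_i$ is arbitrary and unknown.

The exosystem, node $0$, is $\dot w_0=S_0w_0$ with $w_0\in\mathbb R^r$. The pair $(S_0,w_0)$ lies in a known compact set $W$ of pairs $(S,w)$ with $S$ skew-symmetric. The set $W$ is invariant under $(S,w)\mapsto(S,e^{St}w)$, and $\mathcal S$ denotes the set of matrices occurring in it. A *motion* is a function $v(t)=(S,e^{St}w)$, $t\in\mathbb R$, with $(S,w)\in W$. The true motion is $v_0$.

We use three facts about motions.

**(F1)** A continuous function $f$ of finitely many motions is almost periodic [20]. Thus $f$ is uniformly continuous, and its translates are totally bounded in $\|\cdot\|_{\mathbb R}$. For each $\rho>0$, the set of $s$ with $\|f(\cdot+s)-f\|_{\mathbb R}<\rho$ has bounded gaps. In particular, $f(t)\to0$ implies $f\equiv0$.

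**(F2)** The Turán–Nazarov inequality [21] states that a linear combination $f$ of $n$ exponentials with imaginary exponents satisfies $\sup_J|f|\le(c|J|/|E|)^{n-1}\sup_E|f|$. Here $J$ is a bounded interval, $E\subseteq J$ has positive measure, and $c$ is an absolute constant. Applying it to each coordinate gives a constant $\kappa(\gamma)$ such that all motions satisfy
$$\|v-v'\|_J\le\kappa(\gamma)\|v-v'\|_E\qquad\text{if }E\subseteq J,\ |E|\ge\gamma|J|. \tag{2}$$

**(F3)** For skew-symmetric matrices, $|e^{St}w-e^{S't}w'|\le|w-w'|+|t||S-S'||w|$. Hence, for $|J|\ge1$ and $\rho\le1$, the motions have a $\rho$-net in $\|\cdot\|_J$ with at most $(c_0|J|/\rho)^{D}$ elements. Here $D=r^2+r$, and $c_0$ depends only on $W$.

### B. Communication Digraphs

A *network* is a family $a$ of measurable weights $a_{ij}:[0,\infty)\to[0,1]$, where $i\in\mathcal V$, $0\le j\le N$ and $a_{ii}=0$.

**Definition 1.** A *network class* $\mathcal A$ is a nonempty set of networks that is closed under the shifts $a\mapsto a(\cdot+s)$, $s\ge0$, and under weak\* limits in $L^\infty$. It is *rewirable* if it is also closed under replacing any row $i$ by $a_{i0}\equiv1$ and $a_{ij}\equiv0$ for $j\ge1$.

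Every network class is weak\* sequentially compact. For $0<\alpha\le T$ we use the following examples.

- $\mathcal R(N,T,\alpha)$ consists of the *uniformly rooted* networks [22]. For every $t\ge0$, the edges $(j,i)$ with $\int_t^{t+T}a_{ij}\ge\alpha$ contain a spanning tree rooted at $0$.
- $\mathcal R_\tau(N,T,\alpha)$ consists of its piecewise constant members whose switching instants are at least $\tau>0$ apart. This covers the usual jointly connected switching digraphs.
- $\mathcal R_{\rm u}(N,T,\alpha)$ consists of its members with $a_{ij}=a_{ji}$ for $i,j\ge1$.

These sets are weak\* closed. For $\mathcal R$, note that there are finitely many trees. For $\mathcal R_\tau$, pass to convergent switching instants and values on bounded intervals. Symmetry is preserved in the limit. The classes $\mathcal R$ and $\mathcal R_\tau$ are rewirable.

### C. Problem Statement

The exosystem emits $m_0(t)=h(v_0(t))$, where the *broadcast* $h:W\to\mathbb R^p$ is continuous and known. We call $p$ the number of *channels*. Agent $i$ emits $m_i(t)\in\mathbb R^p$ and receives only
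$$\zeta_i(t)=\sum_{j=0}^Na_{ij}(t)\big(m_j(t)-m_i(t)\big)+d_i(t), \tag{3}$$
where $d_i$ is noise. It knows neither the weights nor who its neighbors are. There are two modes.

- *Communication:* the controller chooses $m_i$.
- *Sensing:* $Q_i=Q$ for all $i$, $h(S,w)=\psi(-Qw)$, and $m_i=\psi(y_i)$, for a continuous map $\psi$. When $\psi$ is the identity, (3) is the sum of physical relative outputs.

A *controller* for agent $i$ is any deterministic causal map from $(y_i,\zeta_i)$ to $u_i$, and also to $m_i$ in the communication mode. It may be nonlinear, time-varying and infinite-dimensional. A *run* is a closed-loop solution on $[0,\infty)$.

**Problem 1.** Given $h$ and $\mathcal A$, find controllers such that runs exist, and in every run each $x_i$ is bounded and
$$z_i(t)\to0,\qquad m_i(t)-m_0(t)\to0. \tag{4}$$
This must hold for all $(A_i,B_i,C_i,D_i)$ in a neighborhood of the nominal values, all $P_i$ and $x_i(0)$, all motions $v_0$, all $a\in\mathcal A$, and all noises $d_i(t)\to0$.

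The second limit in (4) makes the coupling vanish in steady state, as in [1], [4]. In the sensing mode it follows from the first.

For motions $v_0,\dots,v_N$ and a network $a$, define the *ideal input* of agent $i$ by
$$g_i(t)=\sum_{j=0}^Na_{ij}(t)\big(h(v_j(t))-h(v_i(t))\big). \tag{5}$$

**Definition 2.** A *hidden disagreement* of $(h,\mathcal A)$ consists of motions $v_0,\dots,v_N$, not all equal, and a network $a\in\mathcal A$, such that $g_i=0$ on $[0,\infty)$ for every $i$ with $v_i\ne v_0$.

### D. Motivating Example

Identify $\mathbb R^2$ with $\mathbb C$. Let the exosystem emit its whole state $w_0=2e^{\mathrm j\omega_0t}$, but not its frequency. Let three agents emit $w_i=e^{\mathrm j(\omega t+2\pi i/3)}$ with $\omega\ne\omega_0$.

Put $\varphi_i=(\omega_0-\omega)t-2\pi i/3$. When $\varphi_i$ is within $1/5$ of a multiple of $2\pi$, set
$$a_{i0}=1,\qquad a_{i,i\pm1}=\frac{2\cos\varphi_i-1}{3}\mp\frac{2\sin\varphi_i}{\sqrt3}\in[0.09,\,0.57],$$
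with $i\pm1$ taken cyclically in $\{1,2,3\}$. At other times let row $i$ be zero. Substitution gives $\sum_ja_{ij}(w_j-w_i)=0$ for all $t$.

Every agent hears the exosystem directly in every period, yet none notices that its frequency is wrong. An observer that runs freely when its input is zero, such as those designed for static graphs in [9], [10], stays in this state forever.

## III. STRUCTURE OF DISTRIBUTED CONTROLLER

We impose three assumptions.

**Assumption 1.** Each $(A_{i0},B_{i0})$ is stabilizable and each $(C_{i0},A_{i0})$ is detectable.

**Assumption 2.** For all $i$, all $S\in\mathcal S$ and all $\lambda\in\sigma(S)$, the matrix $\begin{bmatrix}A_{i0}-\lambda I&B_{i0}\\C_{i0}&D_{i0}\end{bmatrix}$ has full row rank.

**Assumption 3.** The broadcast is observable: motions with $h\circ v=h\circ v'$ are equal.

In this section $(h,\mathcal A)$ has no hidden disagreement. As in [1], the controller consists of an exosystem generator and a dynamic compensator. Lemmas 1–3 are proved in the Appendix.

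### A. Distributed exosystem generator

Time is divided into consecutive *epochs* $\mathcal T_\ell$, $\ell=1,2,\dots$, as follows.

- Epoch $\ell$ consists of $2^\ell$ *blocks* $J$, each of length $4N\ell$.
- A block consists of two *challenges*.
- A challenge consists of $N$ *rounds*, each of length $2\ell$.
- The second half of a round is its *listening interval* $I$.

The first lemma says that a disagreement is noticed by some agent that is itself wrong.

**Lemma 1.** There is a nondecreasing $\delta:(0,\infty)\to(0,1]$ with the following property. Let $a\in\mathcal A$, and let $I\subseteq J\subset[0,\infty)$ be intervals with $|I|=|J|/(4N)\ge1/\delta(\varepsilon)$. If motions $v_0,\dots,v_N$ satisfy $\max_i\|v_i-v_0\|_J>\varepsilon$, then some $i$ satisfies both
$$\|v_i-v_0\|_J>\delta(\varepsilon)\quad\text{and}\quad\|g_i\|_I>\delta(\varepsilon).$$

Define the *threshold* $\theta(s)=\delta(s/4)/2$ for $s>0$, and $\theta(0)=0$.

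Put $\mathcal T_\ell^+=\mathcal T_\ell\cup\mathcal T_{\ell+1}$. Let $\mathcal N_\ell$ be a $(1/\ell)$-net of the motions in $\|\cdot\|_{\mathcal T_\ell^+}$, as in (F3).

**Lemma 2.** Two motions $c_J,c'_J$ can be assigned to every block $J$ so that the following holds for all large $\ell$. For all $v,v'\in\mathcal N_\ell$, some block $J$ of epoch $\ell$ satisfies
$$\|c_J-v\|_J\le\tfrac1\ell,\qquad\|c'_J-v'\|_J\le\tfrac1\ell,\qquad\|v-v'\|_{\mathcal T_\ell^+}\le\kappa(\tfrac1{10})\|v-v'\|_J. \tag{6}$$

These two motions are the *candidates* of the first and second challenge of $J$. They are fixed offline and are the same for all agents.

During epoch $\ell$, agent $i$ stores an estimated motion $\hat v_i^\ell$, with $\hat v_i^1$ arbitrary. In each round it also holds a current motion $v_i=(S_i,w_i)$. The generator has three rules.

**(G1)** At the start of each block, set $v_i:=\hat v_i^\ell$.

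**(G2)** At the end of a round with block $J$, listening interval $I$ and candidate $c$, set
$$v_i:=c\qquad\text{if}\qquad\|\zeta_i\|_I\ge\theta(\|v_i-c\|_J).$$
Otherwise keep $v_i$. The motion obtained after the last round of $J$ is the *outcome* $o_{i,J}$.

**(G3)** At the end of epoch $\ell$, let $\hat v_i^{\ell+1}$ minimize over $v\in\mathcal N_\ell$ the score
$$V_{i,\ell}(v)=\max\big\{\|o_{i,J}-v\|_J:\ J\text{ a block of }\mathcal T_\ell,\ \|c'_J-v\|_J\le1/\ell\big\},$$
where $\max\emptyset=0$.

In the communication mode the agent emits $m_i(t)=h(v_i(t))$. The rules are causal, because $v_i$ and $c$ are known functions of time.

The design rests on two effects. A correct candidate attracts every agent, and agents that are all correct ignore a wrong candidate. So the true motion is reached whenever it is proposed, whereas a wrong motion is rejected when it is proposed right after the true one. The score detects this difference.

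### B. Distributed dynamic compensator

We first recall the standard design [1], [19]. Let $(A,B,C,D)$ have $q$ outputs, be stabilizable and detectable, and satisfy the rank condition on $\sigma(S)$. Let $(G,H)$ consist of $q$ copies of the control canonical pair of the characteristic polynomial of $S$. By [1, Lemma 1], the pair
$$\left(\begin{bmatrix}A&0\\HC&G\end{bmatrix},\begin{bmatrix}B\\HD\end{bmatrix}\right)$$
has a stabilizing gain $K$. If $A-LC$ is stable, then $\dot\xi=E\xi+Fe$, $u=K\xi$ stabilizes the system with output $e$, where
$$E=\begin{bmatrix}A-LC&0\\0&G\end{bmatrix}+\begin{bmatrix}B-LD\\0\end{bmatrix}K,\qquad F=\begin{bmatrix}L\\H\end{bmatrix}.$$
We take $K$ and $L$ from Riccati equations with identity weights, so that they are continuous in the data.

We apply this design twice. For the nominal agent and $S\in\mathcal S$, it gives $E_i,F_i,K_i$. Now add free inputs to $u_i$ and to the equation for $\dot\xi_i$, and regard the closed loop as a new system with output $e_i$. This system is stable. It also satisfies Assumption 2: the second new input spans the rows of $\xi_i$, and the remaining rows contain the matrix of that assumption. For the new system and $S'\in\mathcal S$, the design gives $E_i',F_i'$ and a gain with two parts $K_i',K_i''$.

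The compensator is
$$\begin{aligned}e_i&=y_i+Q_iw_i,&\dot\xi_i&=E_i\xi_i+F_ie_i+K_i''\xi_i',\\u_i&=K_i\xi_i+K_i'\xi_i',&\dot\xi_i'&=E_i'\xi_i'+F_i'e_i.\end{aligned} \tag{7}$$
Its matrices are evaluated at $(S,S')=(S_i,S_c)$, where $S_c$ is the matrix of the current candidate. The second internal model rejects the disturbance when the candidate is right, even if the agent's own motion is wrong.

**Convention.** Limits along rounds, challenges or epochs are taken with $\ell\to\infty$. Each term may come from a different run, provided that the $P_i$ and the initial states are bounded, and the noises tend to zero uniformly over these runs.

**Lemma 3.** Under Assumptions 1 and 2, there is a compact neighborhood of the nominal parameters on which the following hold, whatever motions are held in the rounds.

(a) The state of (1), (7) is bounded.

(b) Along rounds with $\min\{|S_i-S_0|,|S_c-S_0|\}\to0$, we have $\|e_i\|_I\to0$.

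(c) In a run with $v_i(t)-v_0(t)\to0$, we have $z_i(t)\to0$.

## IV. MAIN RESULT

Hidden disagreements are the only obstruction to regulation.

**Theorem 1.** Let Assumptions 1–3 hold, and let $\mathcal A$ be a network class. The following hold in both modes.

(i) If $(h,\mathcal A)$ has no hidden disagreement, then the generator (G1)–(G3) and the compensator (7) solve Problem 1.

(ii) If $\mathcal A$ is rewirable and $(h,\mathcal A)$ has a hidden disagreement, then no controllers solve Problem 1.

**Remark 1.** The condition involves neither the plants nor the controllers. It says that internal models running freely must be able to notice, through the network, that they are wrong.

**Remark 2.** Purely imaginary transmission zeros are allowed, and may separate $\mathcal S$ into several components. The detours in [1, Section V] are not needed, because $S_i$ jumps within $\mathcal S$.

Part (i) rests on two lemmas, both under its hypotheses. Within a block $J$, call $\|v_i-v_0\|_J$ the *error* of agent $i$, where $v_i$ is the motion it currently holds.

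**Lemma 4.** Consider a sequence of challenges, with blocks $J$ and candidates $c$.

(a) If all errors at the start tend to zero, then so do all errors after each round.

(b) If $\|c-v_0\|_J\to0$, then all errors after the last round tend to zero.

*Proof.* Consider rounds along which either all errors tend to zero or $\|c-v_0\|_J\to0$. Then $\|m_j-h\circ v_j\|_I\to0$ for every $j$. In the communication mode this is trivial. In the sensing mode it follows from Lemma 3(b), since $m_j=\psi(e_j-Qw_j)$. As the noise vanishes,
$$\|\zeta_i-g_i\|_I\to0\qquad\text{for all }i. \tag{8}$$

(a) Suppose that all errors tend to zero at the start of a round. Uniform continuity of $h$ gives $\|g_i\|_I\to0$, so $\|\zeta_i\|_I\to0$ by (8). An agent switches only if $\theta(\|v_i-c\|_J)\le\|\zeta_i\|_I$. Since $\theta$ is nondecreasing and positive on $(0,\infty)$, the sizes of the switches tend to zero. Induction over the $N$ rounds proves (a).

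(b) Errors are bounded, so it suffices to treat a subsequence along which the error of each agent $i$ after $s$ rounds has a limit $\beta_i^s$, for $0\le s\le N$. Let $U_s=\{i:\beta_i^s>0\}$. Each agent keeps its motion or adopts $c$, so $U_{s+1}\subseteq U_s$.

Suppose that $\beta=\max_i\beta_i^s>0$. Apply Lemma 1 in round $s+1$ with $\varepsilon=\beta/2$. For infinitely many terms, one fixed agent $i$ has both its error and $\|g_i\|_I$ greater than $\delta(\beta/2)$. In particular, $i\in U_s$.

Eventually $\|v_i-c\|_J\le2\beta$, so the threshold of this agent is at most $\theta(2\beta)=\delta(\beta/2)/2$. By (8), it switches to $c$ for infinitely many terms, and hence $\beta_i^{s+1}=0$. Thus $U_s$ shrinks strictly while it is nonempty, and $U_N=\emptyset$. ∎

**Lemma 5.** For every $i$, $\sup_{t\in\mathcal T_{\ell+1}}|v_i(t)-v_0(t)|\to0$. This remains true if the epochs before $\ell$ use arbitrary thresholds, and epoch $\ell+1$ uses another fixed threshold that is nondecreasing and positive on $(0,\infty)$.

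*Proof.* Choose $v^\ell\in\mathcal N_\ell$ with $\|v^\ell-v_0\|_{\mathcal T_\ell^+}\le1/\ell$. Every block that enters $V_{i,\ell}(v^\ell)$ has $\|c'_J-v_0\|_J\le2/\ell$. Lemma 4(b), applied to the second challenge of a maximizing block, gives $V_{i,\ell}(v^\ell)\to0$. By (G3),
$$V_{i,\ell}(\hat v_i^{\ell+1})\to0. \tag{9}$$

Let $J$ be the block given by Lemma 2 for the pair $(v^\ell,\hat v_i^{\ell+1})$. Its first candidate is within $2/\ell$ of $v_0$. Apply Lemma 4(b) to its first challenge and Lemma 4(a) to its second. This gives $\|o_{i,J}-v_0\|_J\to0$.

The second candidate of $J$ is within $1/\ell$ of $\hat v_i^{\ell+1}$, so (9) gives $\|o_{i,J}-\hat v_i^{\ell+1}\|_J\to0$. Hence $\|\hat v_i^{\ell+1}-v^\ell\|_J\to0$. The last inequality in (6) now yields
$$\|\hat v_i^{\ell+1}-v_0\|_{\mathcal T_\ell^+}\to0\qquad\text{for every }i.$$

By (G1), the errors at the start of the blocks of epoch $\ell+1$ therefore tend to zero uniformly. Apply Lemma 4(a) to both challenges of the block in which the largest error occurs. This proves the first statement.

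The argument uses nothing about earlier thresholds. In epoch $\ell+1$ it uses only Lemma 4(a), whose proof needs only a positive nondecreasing threshold. ∎

*Proof of Theorem 1.* (i) The run is defined round by round by linear equations. Lemma 5 gives $v_i(t)-v_0(t)\to0$. By Lemma 3, the states are bounded and $z_i\to0$. Continuity of $h$ or $\psi$ gives $m_i-m_0\to0$.

(ii) Take a hidden disagreement $v_j=(S_j,w_j)$, $0\le j\le N$. Rewire every agent with $v_i=v_0$. The resulting network $a\in\mathcal A$ has $g_i=0$ for all $i$.

Suppose that some controllers solve Problem 1, and take nominal agents with $P_i=0$. For each $i$, consider a noise-free run on $a$ in which the exosystem has the motion $v_i$. Mark the signals of agent $i$ in that run with $\circ$. By (4),
$$\zeta_i^\circ\to0,\qquad m_i^\circ-h\circ v_i\to0,\qquad y_i^\circ+Q_iw_i\to0.$$
Put $m_0^\circ=h\circ v_0$, and define
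$$d_i=\zeta_i^\circ-\sum_ja_{ij}(m_j^\circ-m_i^\circ).$$
Since $g_i=0$, we have $d_i\to0$.

Because $P_i=0$, the exosystem affects agent $i$ only through $\zeta_i$. So the marked signals together form a run with the motion $v_0$ and the noises $d_i$. In this run agent $i$ follows its own reference $-Q_iw_i$. Now (4) forces $h\circ v_i-h\circ v_0\to0$. By (F1) and Assumption 3, $v_i=v_0$ for all $i$, a contradiction. ∎

**Remark 3.** For conventional controllers, the obstruction needs no noise. Let each agent with its controller be $\dot\chi_i=f_i(\chi_i,\zeta_i)$, $m_i=b_i(\chi_i)$, with $\chi_i$ finite-dimensional, $f_i$ locally Lipschitz and $b_i$ continuous. Suppose that all noise-free runs, from all initial states, are bounded and satisfy (4).

In the $i$th marked run, choose $t_n\to\infty$ such that $v_i(t_n)\to v_i(0)$ and $\chi_i^\circ(t_n)$ converges. The solution with zero input from the limit state emits exactly $h\circ v_i$. Starting all agents at these limit states gives a noise-free run on $a$ that violates (4).

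If the noise has a known decay, much less needs to be known about the network.

**Corollary 1.** Let Assumptions 1–3 hold. Let $\mathcal A_1\subseteq\mathcal A_2\subseteq\cdots$ be network classes on $N$ agents, none of which has a hidden disagreement. Then one set of controllers meets the requirements of Problem 1 for all $a\in\bigcup_n\mathcal A_n$ and all noises $d_i(t)=O(1/t)$.

*Proof.* The controller depends on $\mathcal A_n$ only through its threshold $\theta_n$. Say that a run has *size $n$* if $a\in\mathcal A_n$ and the $|P_i|$, the initial states and $(1+t)|d_i(t)|$ are bounded by $n$.

Consider all runs of size $n$ that use $\theta_n$ in epoch $\ell$, and $\theta_n$ or $\theta_{n+1}$ in epoch $\ell+1$. By Lemma 5 and the Convention, there is $\ell_n$ such that, for $\ell\ge\ell_n$, all of them satisfy $|v_i(t)-v_0(t)|\le1/n$ on $\mathcal T_{\ell+1}$.

Take $\ell_n$ strictly increasing. Use $\theta_n$ for $\ell_n\le\ell<\ell_{n+1}$, and $\theta_1$ before $\ell_1$. Any given run has size $n$ for all large $n$. So $v_i(t)-v_0(t)\to0$, and Lemma 3 completes the proof. ∎

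## V. REGULATION WITHOUT COMMUNICATION

We now apply Theorem 1 to agents that only sense one another's outputs.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $Q_i=Q$ for all $i$, and let the map $(S,w)\mapsto Qw$ be observable. Problem 1 is solvable in the sensing mode in each of these cases:

(i) $\psi(y)=y$ and $\mathcal A=\mathcal R_\tau(N,T,\alpha)$;

(ii) $\psi(y)=y$ and $\mathcal A=\mathcal R_{\rm u}(N,T,\alpha)$;

(iii) $\psi(y)=(y,|y|^2)$ and $\mathcal A=\mathcal R(N,T,\alpha)$.

For noises that are $O(1/t)$, the controllers can be chosen independently of $T$, $\alpha$ and $\tau$.

The proof uses a maximum principle. Let $a$ be uniformly rooted, and put $\bar a_{ij}=\int_0^Ta_{ij}$. Let $U\subseteq\mathcal V$, and let the vectors $f_0,\dots,f_N$ vanish outside $U$. Then
$$\sum_j\bar a_{ij}(f_j-f_i)=0\ \text{ for all }i\in U\quad\Longrightarrow\quad f_i=0\ \text{ for all }i. \tag{10}$$
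Indeed, a positive maximum or negative minimum of a coordinate would pass from a node to its parent in the spanning tree, and so reach node $0$.

*Proof.* By Theorem 1, it suffices to exclude hidden disagreements. Suppose that there is one. Put $U=\{i:v_i\ne v_0\}$ and $f_j=Q(w_0-w_j)$. These functions are analytic. They vanish outside $U$, and by observability $f_i\not\equiv0$ for $i\in U$.

(i) On an interval where the weights are constant, $\sum_ja_{ij}(f_j(t)-f_i(t))=0$ for $i\in U$. By analyticity, this identity holds with the same constants for all real $t$. Multiply by the length of the interval, and sum over the intervals that make up $[0,T]$. Then (10) gives $f_i\equiv0$, a contradiction.

(ii) For each $i$, either $f_i=0$ or $g_i=0$. Symmetry of the weights gives
$$0=-\sum_if_i^\top g_i=\sum_ia_{i0}|f_i|^2+\tfrac12\sum_{i,j\ge1}a_{ij}|f_i-f_j|^2.$$

(iii) Put $s_j=-Qw_j$. For $i\in U$, both components of $g_i$ vanish, so
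$$\sum_ja_{ij}|f_j-f_i|^2=\sum_ja_{ij}\big(|s_j|^2-|s_i|^2\big)-2s_i^\top\sum_ja_{ij}(s_j-s_i)=0.$$

In cases (ii) and (iii), the spanning tree for $[0,T]$ has an edge $(j,i)$ with $j\notin U$ and $i\in U$. Then $f_i$ vanishes almost everywhere on the set where $a_{ij}>0$, which has positive measure. So $f_i\equiv0$, a contradiction.

The last statement follows from Corollary 1 with $T=n$ and $\alpha=\tau=1/n$. ∎

## VI. MINIMUM NUMBER OF CHANNELS

Consider an exosystem with $k\ge1$ unknown frequencies. Identify $\mathbb R^{2k}$ with $\mathbb C^k$, and put $S_\omega=\mathrm{diag}(\mathrm j\omega_1,\dots,\mathrm j\omega_k)$. Let
$$W=\{(S_\omega,w):\ \omega\in\Omega,\ \rho_1\le|w^l|\le\rho_2\text{ for }l=1,\dots,k\}. \tag{11}$$
Here $0<\rho_1<\rho_2$, and $\Omega$ is a compact subset of $\{0<\omega_1<\dots<\omega_k\}$ with nonempty interior. The scalar output $s(w)=\sum_l\mathrm{Re}\,w^l$ is observable, because exponentials with distinct exponents are linearly independent.

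Call $h$ *adequate* if Problem 1 is solvable in the communication mode over every class $\mathcal R(N,T,\alpha)$, for all agents satisfying Assumptions 1 and 2.

**Theorem 3.** For the exosystem (11), the following hold.

(i) The two-channel broadcast $h=(s(w),s(w)^2)$ is adequate.

(ii) No continuous one-channel broadcast is adequate.

(iii) Let $h=(\phi(\omega),Rw)$, with $\phi$ continuous and $R$ a constant real matrix. Then $h$ is adequate if and only if both $\phi$ and $R$ are injective. The least number of channels for such a broadcast is $3k$.

The negative statements use a geometric lemma, proved in the Appendix.

**Lemma 6.** (a) Let $\mu_0,\dots,\mu_N$ be almost periodic functions with values in an affine space of dimension $n\ge1$. Suppose that for each $i\in\mathcal V$ there is a time at which $\mu_i$ is interior to the convex hull of the other $\mu_j$. Then some uniformly rooted network satisfies $\sum_ja_{ij}(\mu_j-\mu_i)=0$ for all $i\in\mathcal V$. Its weights are piecewise continuous, and their nonzero values are bounded away from zero.

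(b) Let a nonconstant almost periodic function $\mu$ pass through the relative interior of the convex hull of its range. Then finitely many translates of $\mu$, not all equal, satisfy the hypothesis of (a).

*Proof of Theorem 3.* An adequate broadcast is observable. To see this, take the agents $\dot x_i=-x_i+u_i$, $y_i=x_i$, with $Q_iw=s(w)$. If two motions have the same broadcast, a run for one is a run for the other. So the difference of their outputs $s$ tends to zero, and by (F1) the motions coincide. By Theorem 1, therefore, $h$ is adequate exactly when it is observable and has no hidden disagreement on any uniformly rooted network.

(i) The proof of Theorem 2(iii) excludes hidden disagreements.

(ii) Let $h$ be scalar and observable, and let $v$ be a motion. The function $h\circ v$ is nonconstant, since otherwise $v$ and its translates would have the same broadcast. Its range is an interval, and it takes interior values of that interval. By Lemma 6, finitely many translates of $v$ form a hidden disagreement.

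(iii) *Both maps are injective.* Then $h$ is observable. In a hidden disagreement, integrate the first component of $g_i$ over $[0,T]$. By (10), all nodes have the same $\phi(\omega)$, and hence the same $\omega$. The vectors $e^{-S_\omega t}w_j(t)$ are then constant. Cancel $Re^{S_\omega t}$ from the second component and integrate. By (10), these vectors are all equal, a contradiction.

*The map $\phi$ is not injective.* Let $\phi(\omega)=\phi(\omega')$ with $\omega\ne\omega'$. Take $w_*$ with all amplitudes equal to $\rho_2$, and put
$$\mu_0(t)=e^{(S_{\omega'}-S_\omega)t}w_*.$$
Its affine hull has dimension $n$, with $1\le n\le2k$. Put $N=n+1$, and choose affinely independent points $\mu_0(t_1),\dots,\mu_0(t_N)$, with barycenter $b$. Define the constants
$$\mu_i=(1-\epsilon)\mu_0(t_i)+\epsilon b,\qquad\epsilon=\frac{\rho_2-\rho_1}{2\rho_2}.$$
They are affinely independent, have barycenter $b$, and have amplitudes in $[\rho_1,\rho_2]$. Hence
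$$\Big(1-\frac\epsilon N\Big)\mu_i=(1-\epsilon)\mu_0(t_i)+\frac\epsilon N\sum_{j\ne0,i}\mu_j.$$
This expresses $\mu_i$ as a strictly positive convex combination of points that span the affine hull. So Lemma 6(a) applies.

Put $w_j(t)=e^{S_\omega t}\mu_j(t)$. The motions $v_0=(S_{\omega'},w_0)$ and $v_i=(S_\omega,w_i)$ form a hidden disagreement, with at most $2k+1$ agents.

*The matrix $R$ is not injective.* We may assume that $h$ is observable. Fix $\omega$, a vector $\bar w$ with amplitudes in $(\rho_1,\rho_2)$, and a small nonzero $u\in\ker R$. Put $\mu(t)=Re^{S_\omega t}u$. Then $\mu(0)=0$. Also $\mu\not\equiv0$, since otherwise $\bar w$ and $\bar w+u$ would have the same broadcast.

The function $\mu$ has mean zero, and a nonnegative almost periodic function with mean zero vanishes. So no linear functional is nonnegative on the range of $\mu$ without vanishing there. Thus $\mu(0)=0$ is in the relative interior of the convex hull of the range. Let $\mu(\cdot+\tau_j)$ be the translates from Lemma 6(b). The motions $\big(S_\omega,e^{S_\omega t}(\bar w+e^{S_\omega\tau_j}u)\big)$ form a hidden disagreement.

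Finally, an injective $R$ has at least $2k$ rows. By invariance of domain, an injective $\phi$ has at least $k$ components. The broadcast $(\omega,w)$ attains $3k$. ∎

**Remark 4.** In the networks of Lemma 6, every agent hears the exosystem directly within each window of a fixed length. The failures in Theorem 3 are therefore caused by cancellation in (3), and not by poor connectivity. The squared output prevents this cancellation.

## VII. CONCLUSIONS

We have characterized the broadcasts that allow robust distributed output regulation when a neutrally stable exosystem is unknown within a compact set. Internal models can be made to converge exactly when their disagreement cannot be hidden by the network. With a dwell time, sensing an observable output is enough. Over all uniformly rooted digraphs, messages of the form used in [1] must carry the whole state and the whole model, while two nonlinear channels suffice for any number of frequencies.

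It remains open whether the positive results can be achieved by finite-dimensional controllers without a common clock, and at what rate.

## REFERENCES

[1] S. Kawamura, K. Cai, and M. Kishida, "Distributed output regulation of heterogeneous uncertain linear agents," arXiv:1803.00920.

[2] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, 1976.

[3] E. J. Davison, "The robust control of a servomechanism problem for linear time-invariant multivariable systems," *IEEE Trans. Autom. Control*, 1976.

[4] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, 2011.

[5] Y. Su and J. Huang, "Cooperative output regulation of linear multi-agent systems," *IEEE Trans. Autom. Control*, 2012.

[6] H. Cai, F. L. Lewis, G. Hu, and J. Huang, "The adaptive distributed observer approach to the cooperative output regulation of linear multi-agent systems," *Automatica*, 2017.

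[7] W. Liu and J. Huang, "Adaptive leader-following consensus for a class of higher-order nonlinear multi-agent systems with directed switching networks," *Automatica*, 2017.

[8] K. Cai, "On distributed internal model principle for output regulation over time-varying networks of linear heterogeneous agents," arXiv:1604.05481.

[9] S. Wang and J. Huang, "Adaptive leader-following consensus for multiple Euler-Lagrange systems with an uncertain leader system," arXiv:1909.07851.

[10] S. Wang, H. Zhang, and Z. Chen, "Adaptive cooperative tracking and parameter estimation of an uncertain leader over general directed graphs," arXiv:2003.10622.

[11] C. He and J. Huang, "Adaptive distributed observer for an uncertain leader over acyclic switching digraphs," *Int. J. Robust Nonlinear Control*, 2022.

[12] S. Wang and X. Meng, "Adaptive consensus and parameter estimation of multi-agent systems with an uncertain leader," arXiv:2002.03088.

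[13] J. Huang, "Adaptive output synchronization for a class of uncertain nonlinear multi-agent systems over switching networks," arXiv:2411.00455.

[14] T. Liu, S. Wang, and J. Huang, "An adaptive distributed observer for a class of uncertain linear leader systems over jointly connected switching networks and its application," *IEEE Trans. Autom. Control*, 2024.

[15] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems & Control Letters*, 1985.

[16] S. Hart and A. Mas-Colell, "Stochastic uncoupled dynamics and Nash equilibrium," *Games and Economic Behavior*, 2006.

[17] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distributed Computing*, 1986.

[18] Z. Artstein, "Uniform asymptotic stability via the limiting equations," *J. Differential Equations*, 1978.

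[19] J. Huang, *Nonlinear Output Regulation: Theory and Applications*. SIAM, 2004.

[20] C. Corduneanu, *Almost Periodic Functions*. Interscience, 1968.

[21] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, 1994.

[22] L. Moreau, "Stability of continuous-time distributed consensus algorithms," in *Proc. IEEE Conf. Decision and Control*, 2004.

## APPENDIX

*Proof of Lemma 1.* Fix $\varepsilon$, and suppose that no value of $\delta$ works. Then there are networks $a^n$, motions $v_j^n$ and intervals $I_n\subseteq J_n$, with $|I_n|=|J_n|/(4N)\ge n$, such that
$$\max_i\|v_i^n-v_0^n\|_{J_n}>\varepsilon,\qquad\min\big\{\|v_i^n-v_0^n\|_{J_n},\|g_i^n\|_{I_n}\big\}\le\tfrac1n\ \text{ for all }i.$$
By (2), the first half of $I_n$ contains a time $t_n$ with
$$\max_i|v_i^n(t_n)-v_0^n(t_n)|\ge\varepsilon/\kappa\big(\tfrac1{8N}\big).$$

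Pass to a subsequence along which $v_j^n(t_n+\cdot)$ converges locally uniformly to a motion $v_j$, and $a^n(t_n+\cdot)$ converges weak\* to some $a\in\mathcal A$. We may also assume that, for each $i$, the minimum is always attained by the same term.

The limit motions are not all equal. If the first term attains the minimum, then $v_i=v_0$. If the second does, then $g_i^n(t_n+\cdot)\to0$ uniformly on bounded subsets of $[0,\infty)$. It also converges weakly there to $g_i$, so $g_i=0$. We have found a hidden disagreement, a contradiction.

The values in $(0,1]$ that work thus form a nonempty interval with left endpoint $0$, which can only grow with $\varepsilon$. Let $\delta(\varepsilon)$ be half its supremum. ∎

*Proof of Lemma 2.* We have $|\mathcal T_{\ell+1}|\le4|\mathcal T_\ell|$, so $|\mathcal T_\ell^+|\le5|\mathcal T_\ell|=20N\ell2^\ell$.

Fix $v,v'\in\mathcal N_\ell$, and order the blocks of epoch $\ell$ by the value of $\|v-v'\|_J$. The lower half of the blocks covers at least a tenth of $\mathcal T_\ell^+$. Apply (2) to their union. It shows that each of the $2^{\ell-1}$ blocks in the upper half satisfies the last inequality in (6).

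For each block $J$, draw $c_J$ and $c'_J$ uniformly from a $(1/\ell)$-net in $\|\cdot\|_J$, with all draws independent. By (F3), a given block satisfies the first two inequalities with probability at least $(4c_0N\ell^2)^{-2D}$. The probability that some pair $v,v'$ has no suitable block is therefore at most
$$(20c_0N\ell^22^\ell)^{2D}\exp\big(-2^{\ell-1}(4c_0N\ell^2)^{-2D}\big).$$
This is less than one for all large $\ell$, so a suitable deterministic choice exists. For the remaining epochs, choose the candidates arbitrarily. ∎

*Proof of Lemma 3.* (a) Let $M^0(S)$ be the system matrix of the agent in closed loop with the first compensator alone. Let $M(S,S')$ be that of the whole loop, with state $\eta=(x_i,\xi_i,\xi_i')$. Both are continuous, and stable for the nominal agent. Since $\mathcal S$ is compact, they remain stable on a compact neighborhood of the nominal parameters, with a uniform bound $|e^{Mt}|\le c_1e^{-2\gamma t}$, $\gamma>0$.

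The matrix $M$ is constant during each round. Once $c_1\le e^{2\gamma\ell}$, a round of length $2\ell$ contracts by a factor $e^{-2\gamma\ell}$. Only finitely many rounds come earlier. So the transition matrix is bounded by $c_2e^{-\gamma(t-s)}$, whatever motions are held. The inputs $w_0$ and $w_i$ are bounded, which proves (a), uniformly as in the Convention.

(b) Freeze $(S,S')$. Let a signal $\dot{\tilde w}=\tilde S\tilde w$, $\tilde S\in\mathcal S$, enter $\dot x_i$ as $\tilde P\tilde w$ and $e_i$ as $\tilde Q\tilde w$. The spectra of $M$ and $\tilde S$ are disjoint. So a Sylvester equation gives a unique steady state $\eta=X\tilde w$, $e_i=Y\tilde w$, and $X,Y$ are continuous in all the data.

In any stable loop containing a subsystem $\dot\chi=G\chi+He_i$ built from $\tilde S$, we have $Y=0$. Indeed, $\chi=Z\tilde w$ gives $Z\tilde S=GZ+HY$. By the canonical form, each row of $Y$ is a row of $Z$ times the characteristic polynomial of $\tilde S$ evaluated at $\tilde S$. This is zero by the Cayley–Hamilton theorem. Two properties follow.

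1. If $\tilde S=S'$, then $Y=0$.
2. If $\tilde S=S$, then $Y=0$ and $X$ is independent of $S'$. The first loop alone has a steady state with $e_i=0$. Together with $\xi_i'=0$, this is a steady state of the whole loop, and hence the unique one.

During a round, $e_i$ is the sum of a transient and the steady-state responses to $Q_iw_i$ and $P_iw_0$. By (a), the transient is $O(e^{-\gamma\ell})$ on the listening interval. The response to $Q_iw_i$ is zero by property 2. The response to $P_iw_0$ has a gain that is uniformly continuous in $(S_i,S_c,S_0)$, and that vanishes when $S_0=S_i$ or $S_0=S_c$. This proves (b).

(c) Let $X$ be the steady-state matrix for $S=\tilde S=S_0$ and $(\tilde P,\tilde Q)=(P_i,Q_i)$. By property 2, $Xw_0$ solves the closed-loop equations with $(S_i,w_i)$ replaced by $(S_0,w_0)$, for any signal $S_c(t)$, and it gives $z_i=0$.

Put $\tilde\eta=\eta-Xw_0$. All coefficients are uniformly continuous and $v_i(t)-v_0(t)\to0$. Hence
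$$\dot{\tilde\eta}=M(S_i,S_c)\tilde\eta+o(1),\qquad|z_i|\le c_3|\tilde\eta|+o(1).$$
The exponential bound in (a) gives $\tilde\eta\to0$, and so $z_i\to0$. ∎

*Proof of Lemma 6.* (a) Use coordinates in $\mathbb R^n$. Fix $i$, and let $\Gamma(t)$ be the matrix with columns $\mu_j(t)-\mu_i(t)$, $j\ne i$. At the given time $t_i$, this matrix has rank $n$, and its kernel contains a vector $b$ with all entries in $(0,1)$.

For $\Gamma$ in a small closed ball around $\Gamma(t_i)$, let $b(\Gamma)$ be the orthogonal projection of $b$ onto $\ker\Gamma$. It is continuous in $\Gamma$, and its entries lie in $[\beta,1]$ for some $\beta>0$.

By almost periodicity and uniform continuity, there are $L,\lambda>0$ such that every interval $[lL,(l+1)L]$, $l=0,1,\dots$, contains an interval of length $\lambda$ on which $\Gamma(t)$ lies in that ball. Choose one such interval for each $l$. Let row $i$ of $a$ equal $b(\Gamma(t))$ on these intervals, and zero elsewhere.

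The required sum then vanishes, and $\int_t^{t+2L}a_{i0}\ge\beta\lambda$ for all $t\ge0$. The constants can be chosen common to all $i$, so $a\in\mathcal R(N,2L,\beta\lambda)$.

(b) Work in the affine hull of the range, and let $\mu(t_*)$ be an interior point of the convex hull. It is interior to the convex hull of finitely many values $\mu(s_l)$. For some $\rho>0$, this remains true when each of these values is moved by at most $\rho$.

Choose $\tau_0,\dots,\tau_N$ such that every translate of $\mu$ is uniformly within $\rho$ of some $\mu_j=\mu(\cdot+\tau_j)$. At the time $t_i=t_*-\tau_i$, we have $\mu_i(t_i)=\mu(t_*)$, and each $\mu(s_l)$ is within $\rho$ of some $\mu_j(t_i)$. So $\mu_i(t_i)$ is interior to the convex hull of all the $\mu_j(t_i)$.

An interior point is not a vertex, so removing it leaves the hull unchanged. The hull has nonempty interior, so the translates are not all equal. ∎
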